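# Optimal Error Constants for Approximation-Stable k-Median and k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance has the $(1+\alpha,\epsilon)$-property if every $(1+\alpha)$-approximation to the objective is $\epsilon$-close to an unknown target clustering. Balcan, Blum and Gupta showed that for k-median and k-means one can then efficiently reach error $O(\epsilon/\alpha)$, whatever the cluster sizes. Given the optimal objective value, their proofs yield the leading terms $40\epsilon/\alpha$ and $200\epsilon/\alpha$.

In this paper we determine the best possible leading constants in this theorem. From the same input, we obtain error $4\epsilon/\alpha+15\epsilon$ for k-median and expected error $8\epsilon/\alpha+57\epsilon$ for k-means, in every metric space and for arbitrary cluster sizes.

We also show that no polynomial-time algorithm, even a randomized one, can replace 4 or 8 by a smaller constant unless NP = RP. For algorithms that see only the distances between data points, the same bounds hold unconditionally.

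## 1 Introduction

Objectives such as k-median and k-means often stand in for a different goal, which is to recover a correct classification of the data. Balcan, Blum and Gupta [BBG09, BBG13] studied the assumption behind this practice: that all $(1+\alpha)$-approximate solutions misclassify at most an $\epsilon$ fraction of the points. They proved that it allows one to find a clustering of error $O(\epsilon/\alpha)$, even when finding a $(1+\alpha)$-approximation is NP-hard.

The ratio of this error to $\epsilon$ is the price of bypassing the objective, and its constant decides when the theorem says anything at all. For arbitrary cluster sizes and a known optimal value, the proofs of Theorems 8 and 10 of [BBG09] give error $(25+40/\alpha)\epsilon$ for k-median and $(25+200/\alpha)\epsilon$ for k-means. With $\alpha=0.1$ and $\epsilon=0.001$, the first bound exceeds 42% and the second is vacuous.

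In this paper we find the optimal leading constants. We give a deterministic k-median algorithm with error $(15+4/\alpha)\epsilon$ (Theorem 5), and a randomized k-means algorithm with expected error $(57+8/\alpha)\epsilon$ (Theorem 6). In the example above, these bounds are 5.5% and 13.7%. Like the earlier algorithms, ours need only the distances between data points and one scale parameter.

We then show that *the constants 4 and 8 cannot be lowered*, even if an arbitrary additive term $O(\epsilon)$ is allowed. This is unconditional for algorithms that see only distances between data points (Theorem 11). For algorithms that may inspect the ambient space, doing better is NP-hard (Theorem 12). The hardness holds for constant $\alpha$ and $k$ if the ambient space is given by a distance function, and for inverse-polynomial $\alpha$ if it is listed explicitly.

### 1.1 Related Work

**Work on approximation algorithms:** Metric k-median has a $(2+\delta)$-approximation [CGL+25], and a recent preprint gives $1+2/e+\delta$ [Ope26]. See [CCG+26] for recent progress on metric k-means. Such an algorithm has error $\epsilon$ when its ratio is at most $1+\alpha$. For smaller $\alpha$, the ratio alone does not imply low error [BBG09, Theorem 16].

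**Work on approximation stability:** The closest work is [BBG09] and its journal version [BBG13]. Awasthi, Blum and Sheffet [ABS10] improve the guarantees when all target clusters are large, in time exponential in $1/\alpha$. Schalekamp, Yu and van Zuylen [SYZ10] study the algorithms of [BBG09] with unknown parameters and on real data. The assumption has also been applied to min-sum clustering [BB09], k-means++ [AJP15], and distributed clustering with outliers [ABB+19]. The hardness results for stable instances in [BBG09, BW17, FKS19] concern optimizing the objective, or the case $\alpha=0$. We know of no earlier work that determines the leading constant for general cluster sizes.

**Work whose techniques we use:** Lemma 3 sharpens Lemma 3(a′) of [BBG09], using the certificates from their Lemma 19. The first step of our k-means algorithm is a local-ratio argument [BE85], applied to the bad triangles of correlation clustering [BBC04]. Its last step is systematic sampling [Mad49]. Our lower bounds are built from stars, as in the standard integrality-gap example for k-median. The final self-reduction is the one used for P-selective and membership-comparable sets [Sel79, Ogi95].

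## 2 Definitions and Preliminaries

Let $(X,d)$ be a metric space and let $S$ be a collection of $n\ge k$ data points in $X$. Several data points may share a location. A *k-clustering* is a partition of $S$ into $k$ possibly empty parts. Its cost is
$$\Phi_p(\mathcal C)=\sum_{i=1}^k\min_{c\in X}\sum_{x\in C_i}d(x,c)^p,$$
where $p=1$ for k-median and $p=2$ for k-means. We assume that the minima are attained, and write OPT for the least cost.

The *agreement* of two partitions is the largest number of points on which they coincide under a matching of their parts. The distance $dist(\mathcal C,\mathcal C')$ is the fraction of points that remain. The *error* of a clustering is its distance to the target $\mathcal C_T=\{T_1,\dots,T_k\}$.

**Property 1 (The $(1+\alpha,\epsilon)$-property [BBG09])** *Every k-clustering of cost at most $(1+\alpha)\mathrm{OPT}$ has error less than $\epsilon$.*

We take $\epsilon n$ to be a positive integer. If "less than" is replaced by "at most", as in [BBG09], then our upper bounds hold with $(\lfloor\epsilon n\rfloor+1)/n$ in place of $\epsilon$, and our lower bounds are unchanged. We assume $\mathrm{OPT}>0$, since otherwise grouping the points by location is optimal.

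Fix an optimal clustering $\mathcal C^*=\{C_1^*,\dots,C_k^*\}$ with centers $c_1,\dots,c_k$. We may take its parts to be nonempty, because splitting off a singleton never increases the cost. For $x\in C_j^*$, let $w(x)=d(x,c_j)$. Since $dist$ satisfies the triangle inequality, we have the following.

**Fact 2** *Under Property 1, every clustering $\mathcal C$ has error at most $dist(\mathcal C,\mathcal C^*)+\epsilon$.*

### 2.1 Where the Constants Come From

The following informal picture guides the proofs. Put
$$\Delta=\frac{\alpha\,\mathrm{OPT}}{\epsilon n}.$$
Property 1 forces most points to pay at least $\Delta$ extra for switching clusters. So two heavily populated locations can be separate clusters when their distance is $\Delta^{1/p}$, but not when it is much smaller.

Such locations can also form a single cluster, at cost $\Delta/2^p$ per point, if $X$ contains a hub at half that distance from each. The optimum can afford to merge $2^p\epsilon n/\alpha$ points in this way. An algorithm that cannot tell which locations to merge errs twice: it splits the right ones, and it must merge others to end with $k$ clusters. This gives error $2^{p+1}\epsilon/\alpha$. Our algorithms show that no other configuration is worse.

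## 3 The k-Median Problem

We first derive the consequences of Property 1 needed for both objectives, and then give the k-median algorithm.

### 3.1 Consequences of the Property

Call $x\in C_j^*$ *good* if $d(x,c_i)^p\ge w(x)^p+\Delta$ for all $i\ne j$, and *bad* otherwise. For general cluster sizes, [BBG09] use the margin $\Delta/2$. We need the full margin, so we measure the effect of moving points directly against the target.

**Lemma 3** *Under Property 1, fewer than $7\epsilon n$ points are bad.*

**Proof:** Let $q=\epsilon n$. For each bad point, fix a *destination* cluster that shows it to be bad. Moving any $q$ bad points to their destinations gives a clustering $\mathcal C'$ of cost at most $\mathrm{OPT}+q\Delta=(1+\alpha)\mathrm{OPT}$. So any such $\mathcal C'$ disagrees with $\mathcal C_T$ on fewer than $q$ points.

Call a set a *certificate* if it lies within one cluster of one of $\mathcal C',\mathcal C_T$, while its points lie in distinct clusters of the other. Any matching of clusters agrees on at most one point of a certificate. Hence disjoint certificates $A_1,A_2,\dots$ force at least $\sum_i(|A_i|-1)$ disagreements.

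Index the target so that the identity is an optimal matching with $\mathcal C^*$. Let $E$ be the set of points where the two disagree, so $|E|<q$. Within each $C_j^*\cap T_j$, pair up the points, leaving at most one unpaired. If $q$ pairs contained a bad point, then moving one bad point from each would make these pairs certificates, a contradiction. So fewer than $2q$ bad points are paired.

Let $Y$ be the set of unpaired bad points outside $E$. They lie in distinct target clusters. Fix an *anchor* point in each $C_i^*$, and let $a(x)$ be the anchor of the destination of $x$. If $x\in Y$ and $a(x)$ share a target cluster, then $a(x)\in E$, and distinct such $x$ have distinct anchors. Discard these points from $Y$; there are fewer than $q$ of them.

On the rest of $Y$, join $x$ to $a(x)$ whenever both are present. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. If it has at least $3q$ vertices, move $q$ points of one color class. Their anchors stay in place. Each of these anchors forms a certificate with the points sent to it, and these certificates force $q$ disagreements, a contradiction.

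In total, fewer than $q+2q+q+3q$ points are bad. ■

Call a pair of good points *internal* if they lie in the same cluster of $\mathcal C^*$, and *crossing* otherwise.

**Lemma 4** *If $\{x,y\}$ is crossing, then $(d(x,y)+w(x))^p\ge w(y)^p+\Delta$. In particular, for $p=1$ we have $d(x,y)\ge\Delta$.*

**Proof:** The center of $x$ is within distance $d(x,y)+w(x)$ of the good point $y$. For the second claim, name the points so that $w(x)\le w(y)$. ■

### 3.2 The Algorithm

**Algorithm 1: k-median**

**Input:** $k$, the distances within $S$, and $\tau>0$.

**Step 1:** While two remaining points are at a distance in $[\tau/2,\tau)$, delete both.

**Step 2:** Partition the surviving points into *groups*, the classes of the relation $d(x,y)<\tau/2$.

**Step 3:** Put the $k$ largest groups (or all groups, if there are fewer) in distinct clusters. Place all other points arbitrarily.

The relation in Step 2 is transitive. If $d(x,z)$ and $d(z,y)$ are less than $\tau/2$, then $d(x,y)<\tau$, and so $d(x,y)<\tau/2$ by Step 1. The algorithm takes $O(n^2)$ time.

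**Theorem 5 (k-Median)** *If a k-median instance has the $(1+\alpha,\epsilon)$-property and $\tau\le\Delta$, then Algorithm 1 has error at most $4\,\mathrm{OPT}/(\tau n)+15\epsilon$. For $\tau=\Delta$, this is $4\epsilon/\alpha+15\epsilon$.*

**Proof:** Give each good point a budget of $4w(x)/\tau$ and each bad point a budget of 2. By Lemma 3, the total is at most $4\,\mathrm{OPT}/\tau+14\epsilon n$. By Fact 2, it suffices to pay one unit for each disagreement with $\mathcal C^*$.

Every deleted pair has budget at least 2. Indeed, either it contains a bad point, or it is internal by Lemma 4 and then $w(x)+w(y)\ge\tau/2$. So the deleted points pay for themselves.

By Lemma 4, the good points of a group all lie in one optimal cluster. Call a group *main* if it contains a good point with $w(x)<\tau/2$. Two such survivors from the same optimal cluster are at distance less than $\tau$, so they are in the same group. Thus distinct main groups correspond to distinct optimal clusters. Matching each selected main group to its cluster gives agreement on all of its good points, and its bad points pay for themselves.

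Let $R$ be the union of the groups that are not main. There are at most $k$ main groups, so the number of unselected main groups is at most the number of selected groups in $R$. Each of the former is no larger than any of the latter. Hence $R$ and the unselected main groups together contain at most $2|R|$ points. Every point of $R$ has budget at least 2, which pays for all of them. ■

## 4 The k-Means Problem

For k-means, crossing pairs can be arbitrarily close, so no threshold separates the clusters. However, a close crossing pair is expensive. We use this twice: first to form groups at no net loss, and then to decide how likely each group is to be selected.

### 4.1 The Algorithm

Given $\tau\le\Delta$, multiply all squared distances by $8/\tau$. All distances in this section are the rescaled ones, so Lemma 4 holds with 8 in place of $\Delta$. We keep OPT in the original units. Define
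$$\omega(s)=\frac{8-s^2}{2s},\qquad \nu(x,y)=\left|2-\frac{d(x,y)^2}{2}\right|,$$
$$\sigma(s)=\begin{cases}\min\{1,\ \omega(s)^2-1\}&\text{if }0<s<2,\\ \min\{1,\ s^2/4-1\}&\text{if }s>2,\end{cases}$$
and $\sigma(0)=1$. The function $\omega$ is decreasing, with $\omega(2)=1$ and $\omega(\sqrt8)=0$. In particular, $\sigma$ takes values in $(0,1]$.

Each point $x$ has a *mass* $\mu(x)$, initially 1. To *erode* a pair at speed $v$ is to decrease both of its masses at speed $v$.

**Algorithm 2: k-means**

**Input:** $k$ and the rescaled distances within $S$.

**Step 1:** For each pair at distance exactly 2, erode it until one of its masses is zero. Then consider each triple with $d(x,z)<2$, $d(z,y)<2$ and $d(x,y)>2$. Erode $\{x,z\}$, $\{z,y\}$ and $\{x,y\}$ simultaneously, at the respective speeds
$$\frac1{\nu(x,z)},\qquad\frac1{\nu(z,y)},\qquad\frac2{\nu(x,y)},$$
until one of the three masses is zero. Points left with positive mass are *survivors*. On them, $d(x,y)<2$ is an equivalence relation. Call its classes *groups*.

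**Step 2:** Cut the surviving mass into *atoms* as follows. Process the pairs of survivors with $\sigma(d(x,y))<1$ in nondecreasing order of this value. If the smaller of the two uncut masses is $m>0$, cut an atom of mass $m$ from each point. These two atoms are *twins*, and both have *rate* $\sigma(d(x,y))$. At the end, any uncut mass at a point becomes an atom of rate 1. Write $m_a$ and $\sigma_a$ for the mass and rate of atom $a$.

**Step 3:** Give each group $Q$ the score $Z(Q)=\sum_{a\text{ in }Q}m_a\sigma_a>0$, and let
$$y_Q=\frac{Z(Q)}{\max\{\theta,Z(Q)\}}.$$
Here $\theta=0$ if there are at most $k$ groups, and otherwise $\theta$ is chosen so that $\sum_Qy_Q=k$.

**Step 4:** Select at most $k$ groups, each $Q$ with probability $y_Q$, and put them in distinct clusters. Place all other points arbitrarily.

For Step 4, lay half-open intervals of lengths $y_Q$ end to end from 0. Draw $u$ uniformly from $[0,1)$, and select the intervals that meet $u+\mathbb Z$.

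The algorithm uses $O(n^3)$ arithmetic operations on squared distances. At most $n$ erosions change any mass, so the numbers have polynomial length.

**Theorem 6 (k-Means)** *If a k-means instance has the $(1+\alpha,\epsilon)$-property and $\tau\le\Delta$, then Algorithm 2 has expected error at most $8\,\mathrm{OPT}/(\tau n)+57\epsilon$. For $\tau=\Delta$, this is $8\epsilon/\alpha+57\epsilon$.*

### 4.2 The Analysis

Let $e(x)=w(x)^2$ if $x$ is good, and $e(x)=8$ if $x$ is bad. By Lemma 3,
$$\sum_xe(x)\le 8\,\mathrm{OPT}/\tau+56\epsilon n.\tag{4.1}$$
We will show that the expected agreement with $\mathcal C^*$ is at least $\sum_x(1-e(x))$.

Consider a pair $\{x,y\}$ at distance $s$. The triangle inequality and Lemma 4 (applied with $w(x)\le w(y)$) give, respectively,
$$e(x)+e(y)\ge s^2/2\quad\text{if the pair is internal},\tag{4.2}$$
$$s>0\ \text{ and }\ \min\{w(x),w(y)\}\ge\omega(s)\quad\text{if the pair is crossing}.\tag{4.3}$$
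We also use the identity
$$\omega(s)^2-1=\left(\frac{16}{s^2}-1\right)\left(1-\frac{s^2}4\right).\tag{4.4}$$

**Lemma 7 (Erosion)** *After Step 1, $\sum_x\mu(x)(1-e(x))\ge\sum_x(1-e(x))$.*

**Proof:** Eroding $\{x,y\}$ at unit speed changes the left side at speed $e(x)+e(y)-2$. For a pair at distance 2 this is nonnegative, by (4.2), by (4.3), or because one point is bad.

For triples, let $\rho(x,y)=(e(x)+e(y)-2)/\nu(x,y)$. We must show that
$$\rho(x,z)+\rho(z,y)+2\rho(x,y)\ge0.\tag{4.5}$$

First consider a pair at distance $s<2$, so that $\nu\le2$. If it is internal, then $\rho\ge-1$ by (4.2). Otherwise $\rho\ge3$. Indeed, a bad point gives $\rho\ge6/2$, and a crossing pair has $\rho\ge16/s^2-1$ by (4.3) and (4.4).

Next consider the pair $\{x,y\}$. Its distance $s$ lies in $(2,4)$, so $\nu<6$. If it is internal or contains a bad point, then $\rho\ge1$. If it is crossing, we have two bounds.

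* Always $\rho\ge-3$. For $s\le\sqrt8$ this follows from (4.3) and (4.4). For $s>\sqrt8$ it follows from $\nu>2$.
* If $w(y)\ge1$, then $\rho\ge-1$. Here Lemma 4 gives $w(x)\ge3-s$, so
$$e(x)+e(y)-2\ge w(x)^2-1\ge2(w(x)-1)\ge-2(s-2)\ge-\nu(x,y).$$

If both short pairs of the triple are internal, then so is $\{x,y\}$, and the left side of (4.5) is at least $-1-1+2=0$. If neither is internal, it is at least $3+3-6=0$. Otherwise, say $\{x,z\}$ is internal and $\{z,y\}$ is not. Then either $y$ is bad, or $w(y)>1$ by (4.3). In both cases the left side is at least $-1+3-2=0$. ■

We now pass from points to atoms. An atom $a$ at $x$ has cost $e_a=e(x)$, with one exception: twins at a pair $\{x,y\}$ that is not crossing both have cost $(e(x)+e(y))/2$. Since twins have equal mass,
$$\sum_am_a(1-e_a)=\sum_x\mu(x)(1-e(x)).\tag{4.6}$$
The *deficit* of $a$ is $g_a=1+\sigma_a-e_a$. Call $a$ *cheap* if $g_a>0$.

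For atoms $a,b$ at distinct points $x,y$, the order used in Step 2 ensures that
$$\sigma(d(x,y))\ge\min\{\sigma_a,\sigma_b\}.\tag{4.7}$$
Otherwise $\{x,y\}$ was processed before either atom was cut, and it left $x$ or $y$ with no uncut mass.

**Lemma 8** *Every cheap atom $a$ lies at a good point and satisfies the following.*

(i) $g_a\le4\sigma_a/(1+\sigma_a)$.

(ii) *There is a good point $x_a$, in the same group and optimal cluster as $a$, that carries an atom of rate $\sigma_a$ and has $e(x_a)\le e_a$.*

**Proof:** An atom at a bad point, or with a twin at a bad point, has $e_a\ge4$ and is not cheap. If $a$ has no twin, then $\sigma_a=1$ and $g_a\le2$, and we take $x_a$ to be its own point. Otherwise, let $s$ be the distance from $a$ to its twin.

Suppose the pair is internal, so that $e_a\ge s^2/4$. If $s>2$, this gives $g_a\le0$. Hence $s<2$, and the twins share a group. By (4.4), $\sigma_a\ge3(1-s^2/4)$. So $g_a\le4\sigma_a/3$, which implies (i). For (ii), take the point of the pair with the smaller value of $e$.

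Suppose the pair is crossing. Then the point of $a$ satisfies (ii). If $s<2$, then $e_a\ge\omega(s)^2=1+\sigma_a$, and $a$ is not cheap. Hence $s^2=4(1+\sigma_a)<8$, and (4.3) gives
$$g_a\le1+\sigma_a-\omega(s)^2=1+\sigma_a-\frac{(1-\sigma_a)^2}{1+\sigma_a}=\frac{4\sigma_a}{1+\sigma_a}.\qquad■$$

An optimal cluster may be spread over many groups. The next lemma shows that a single group accounts for its whole deficit. Let $A_j$ be the set of cheap atoms in $C_j^*$, and let $J=\{j:A_j\ne\emptyset\}$.

**Lemma 9 (One Group per Cluster)** *There are distinct groups $Q_j$, for $j\in J$, such that*
$$\sum_{a\in A_j}m_ag_a\le2\sqrt{|Q_j\cap C_j^*|\cdot Z(Q_j)}.$$

**Proof:** We first show that the cheap atoms of a group all lie in one optimal cluster. Suppose that cheap atoms $a,b$ violate this, with $\sigma_a\le\sigma_b$. Then $\{x_a,x_b\}$ is a crossing pair at distance $s<2$. By Lemma 8(ii), (4.3) and (4.7),
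$$e_a\ge\omega(s)^2\ge1+\sigma(s)\ge1+\sigma_a,$$
so $a$ is not cheap, a contradiction.

Next, give each cheap atom the interval
$$I_a=\Big[\sqrt{\max\{0,e_a-1\}},\ \min\{1,\sqrt{\sigma_a+g_a}\}\Big)\subseteq[0,1].$$
We claim that
$$|I_a|\ge\frac{g_a}{2\sqrt{\sigma_a}}.\tag{4.8}$$
If $e_a\ge1$, put $t=\sqrt{e_a-1}$, so that $g_a=\sigma_a-t^2$ and $t<\sqrt{\sigma_a}$. Then $|I_a|\ge\sqrt{\sigma_a}-t=g_a/(\sqrt{\sigma_a}+t)$, which gives (4.8). If $e_a<1$, the interval starts at 0. By Lemma 8(i), the right side of (4.8) is at most $2\sqrt{\sigma_a}/(1+\sigma_a)\le1$. It is also at most $\sqrt{g_a}$, because $g_a\le4\sigma_a$. This proves the claim.

Now let $a,b\in A_j$ lie in different groups, with $\sigma_a\le\sigma_b$. The pair $\{x_a,x_b\}$ is internal and has distance $s>2$. By (4.7), $s^2/4-1\ge\sigma_a$. So (4.2) and Lemma 8(ii) give $e_a+e_b\ge2+2\sigma_a$, that is,
$$e_b-1\ge\sigma_a+g_a.$$
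Therefore $I_a$ and $I_b$ are disjoint.

It follows that, for each $u\in[0,1]$, the atoms of $A_j$ whose intervals contain $u$ all lie in one group. Let $Q_j$ be a group that maximizes the sum of $m_a\sqrt{\sigma_a}$ over its atoms from $A_j$. By (4.8),
$$\sum_{a\in A_j}m_ag_a\ \le\ 2\int_0^1\sum_{a\in A_j:\,u\in I_a}m_a\sqrt{\sigma_a}\;du\ \le\ 2\sum_{a\in A_j\text{ in }Q_j}m_a\sqrt{\sigma_a}.$$
Each point has mass at most 1, so the Cauchy–Schwarz inequality gives the stated bound. The groups $Q_j$ are distinct by the first paragraph. ■

**Proof of Theorem 6:** Let $n_j=|Q_j\cap C_j^*|$. Match $Q_j$ to $C_j^*$ whenever $Q_j$ is selected. This shows that the expected agreement with $\mathcal C^*$ is at least $\sum_{j\in J}y_{Q_j}n_j$. By the definition of $y_Q$, the AM–GM inequality and Lemma 9,
$$y_{Q_j}n_j+\max\{\theta,Z(Q_j)\}\ \ge\ 2\sqrt{n_jZ(Q_j)}\ \ge\ \sum_{a\in A_j}m_ag_a.$$
The choice of $\theta$ gives $\sum_Q\min\{\theta,Z(Q)\}=\theta k$. Since the $Q_j$ are distinct and $|J|\le k$,
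$$\sum_{j\in J}\max\{\theta,Z(Q_j)\}\ \le\ \theta k+\sum_Q\big(Z(Q)-\min\{\theta,Z(Q)\}\big)=\sum_am_a\sigma_a.$$
Atoms that are not cheap have $g_a\le0$. So the expected agreement is at least
$$\sum_am_a(g_a-\sigma_a)=\sum_am_a(1-e_a)\ \ge\ n-\sum_xe(x),$$
by (4.6) and Lemma 7. Now apply (4.1) and Fact 2. ■

**When OPT Is Not Given.** As in [BBG09], a $\beta$-approximation algorithm supplies a value $U\in[\mathrm{OPT},\beta\,\mathrm{OPT}]$. Taking $\tau=\alpha U/(\beta\epsilon n)$ in Theorems 5 and 6 gives the leading terms $4\beta\epsilon/\alpha$ and $8\beta\epsilon/\alpha$. The earlier bounds lose the same factor $\beta$. Alternatively, one can try $(1+\eta)^i\tau$ for all integers $0\le i\le\log_{1+\eta}\beta$. This gives a short list of clusterings, one of which loses only a factor $1+\eta$.

## 5 Optimality of the Constants

Both lower bounds rest on one counting lemma. Suppose that $D$ locations, called *sites*, are divided among $r\ge2$ *stars*, and that each site holds at most $W$ points. Let $\mathcal T_j$ be the partition in which star $j$ is one part and every other site is a part of its own.

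**Lemma 10** *For any partition of these points into at most $k$ parts, its agreement with $\mathcal T_j$, averaged over $j$, is at most $W\big(D+(r-2)k+r\big)/r$.*

**Proof:** Fix an optimal matching for each $j$. For a part $U$ and a site $v$, let $c(U,v)$ count the indices $j$ for which $U$ is matched to the part of $\mathcal T_j$ containing $v$. The sum of the agreements is at most $W\sum_v\max_Uc(U,v)$. Assign each site to a maximizing part. Let $n_U$ be the number of sites assigned to $U$, and let $c(U)$ be the sum of $c(U,v)$ over them.

Call $U$ *special* if, for some $j$, it is matched to star $j$ in $\mathcal T_j$. At most $r$ parts are special. An index $j$ contributes at most 1 to $c(U)$, unless $U$ is matched to star $j$. In that case it contributes the number of sites of star $j$ assigned to $U$. Hence $c(U)\le r-1+n_U$ for every $U$.

If $U$ is not special, then $c(U)\le r-2+n_U$. This is clear for $n_U=0$ and for $n_U\ge2$. For $n_U=1$, the index of the star containing the assigned site contributes nothing. Summing over parts gives $\sum_Uc(U)\le(r-2)k+D+r$. ■

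**Theorem 11** *Let $p\in\{1,2\}$, $\delta>0$ and $C\ge0$. There are constants $\alpha,\epsilon,k$ for which no algorithm that sees only $\alpha,\epsilon,k,\mathrm{OPT}$ and the distances within $S$ has expected error at most $(2^{p+1}-\delta)\epsilon/\alpha+C\epsilon$ on all instances with the $(1+\alpha,\epsilon)$-property.*

**Proof:** Take $r$ stars of $t\ge3$ sites each, with $W$ points per site, where $2^p$ divides $W$. Distinct sites are at distance 2 within a star and at distance 4 otherwise. The space $X$ has one more location: a *hub* at distance 1 from the sites of star $j$ and at distance 4 from all other sites. Set
$$k=rt-t+1,\qquad\alpha=\frac1{t+1},\qquad\epsilon=\frac1{2^prt},$$
and let the target be $\mathcal T_j$.

Placing centers at the hub and at all sites outside star $j$ costs $tW$. Any other set of at most $k$ centers costs at least $(t+1)W$. Indeed, with the hub it omits either more than $t$ sites, or $t$ sites of which one is outside star $j$. Without the hub it costs at least $2(t-1)W$.

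So every $(1+\alpha)$-approximation uses the optimal centers. Each misplaced point adds at least $2^p$ to the cost, so at most $\alpha tW/2^p<\epsilon n$ points are misplaced. Thus Property 1 holds.

The algorithm's input does not depend on $j$. By Lemma 10 with $D=rt$, for some $j$ its expected error is at least
$$\frac{2(t-1)}{rt}\left(1-\frac1r\right)=2^{p+1}\,\frac\epsilon\alpha\cdot\frac{t-1}{t+1}\left(1-\frac1r\right).$$
Since $C\epsilon=\frac C{t+1}\cdot\frac\epsilon\alpha$, it suffices to take $r$ and $t$ large. ■

An algorithm with access to $X$ could simply look for this hub. In the Appendix we give every star a hub, and make it NP-hard to decide which hub to use.

**Theorem 12** *Let $p\in\{1,2\}$, $\delta\in(0,1)$ and $C\ge0$. Suppose that a polynomial-time algorithm, given the instance together with $\alpha$, $\epsilon$ and $\mathrm{OPT}$, has expected error at most $(2^{p+1}-\delta)\epsilon/\alpha+C\epsilon$ whenever the $(1+\alpha,\epsilon)$-property holds. Then NP = RP, and P = NP if the algorithm is deterministic. This is true in each of the following settings.*

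(a) *$X$ is listed explicitly, and $\alpha$ is at least inverse-polynomial in $n$.*

(b) *$X$ is given by a polynomial-time distance function on strings of polynomial length, $\alpha$ and $k$ are constants, and $\epsilon$ is bounded below by a positive constant. These constants depend only on $\delta$ and $C$.*

## 6 Conclusions and Open Questions

For general metrics and arbitrary cluster sizes, the optimal leading constants in the theorem of Balcan, Blum and Gupta are 4 for k-median and 8 for k-means.

Our lower bounds do not exclude smaller constants in Euclidean space, or in time $n^{f(\alpha)}$ when $X$ is listed explicitly. We also do not know whether the constant 8 can be reached deterministically, or whether a single clustering can attain these constants when OPT is not given. The optimal constant for min-sum clustering remains open.

## References

[ABB+19] P. Awasthi, A. Bakshi, M.-F. Balcan, C. White, and D. Woodruff. Robust communication-optimal distributed clustering algorithms. arXiv:1703.00830, 2019.

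[ABS10] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *FOCS*, 2010.

[AJP15] M. Agarwal, R. Jaiswal, and A. Pal. k-means++ under approximation stability. *Theoretical Computer Science*, 2015.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[BB09] M.-F. Balcan and M. Braverman. Finding low error clusterings. In *COLT*, 2009.

[BBC04] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[BBG09] M.-F. Balcan, A. Blum, and A. Gupta. Approximate clustering without the approximation. In *SODA*, 2009. Theorem numbers refer to the Carnegie Mellon repository version.

[BBG13] M.-F. Balcan, A. Blum, and A. Gupta. Clustering under approximation stability. *JACM*, 2013.

[BE85] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 1985.

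[BW17] M.-F. Balcan and C. White. Clustering under local stability: Bridging the gap between worst-case and beyond worst-case analysis. arXiv:1705.07157, 2017.

[CCG+26] M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, and E. van Wijland. An improved greedy approximation for (metric) k-means. arXiv:2605.29165, 2026.

[CGL+25] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric k-median. arXiv:2503.10972, 2025.

[FKS19] Z. Friggstad, K. Khodamoradi, and M. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean k-means. In *SODA*, 2019.

[Mad49] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

[Ogi95] M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 1995.

[Ope26] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

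[Sel79] A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 1979.

[SYZ10] F. Schalekamp, M. Yu, and A. van Zuylen. Clustering with or without the approximation. In *COCOON*, 2010.

## A Appendix

**Proof of Theorem 12:** Let $r=\lceil64/\delta\rceil$. We first use the assumed algorithm for the following task: given CNF formulas $\varphi_1,\dots,\varphi_r$ of which exactly one is satisfiable, name an unsatisfiable one. We then use this to decide SAT.

**Parameters.** We arrange that the formulas have the same variables and $q$ clauses each, and that every assignment falsifies at least $\gamma q$ clauses of each unsatisfiable formula. The variables are divided into $b$ *blocks*.

* In setting (a), $\gamma=1/q$ and each variable is a block.
* In setting (b), $b=1$, and we first apply the PCP theorem [ALM+98] to each formula. This polynomial-time transformation preserves satisfiability. It maps an unsatisfiable formula to one in which every assignment falsifies at least a fraction $\gamma$ of the clauses, for an absolute constant $\gamma>0$.

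The sizes are equalized by adding unused variables and repeating whole clause lists. Let
$$N=\lceil c\,(b+1/\gamma)\rceil,\qquad m=4q\,(r+2)!,\qquad L=\prod_{i=1}^r(N-i),\qquad\lambda=mL^p,$$
where $c$ is a sufficiently large constant depending on $\delta$ and $C$. In particular, $L\ge N^2$, $N>3rb$ and $N\ge2m/(\gamma q)$. Since $r$ is constant, all these numbers are polynomially bounded. In setting (b), $N$ is constant.

**The instance.** There are $r$ heavy components and $r$ light components. Locations in different components are at distance $2L$.

*Heavy component $i$* is a star with $t=N-i$ sites at mutual distance 2, and a hub at distance 1 from each site. Every site holds $\lambda(1-1/t)$ points.

*Light component $i$* consists of the following.

* A star with $t=i+2$ sites, each holding $m(1-1/t)$ points, and a hub at distance $L$ from each site.
* For each block, three *pins* holding $m/2$ points each, and one *selector* for every assignment to the block. Each selector is at distance $L$ from the three pins of its block.
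* For each clause of $\varphi_i$, a location holding one point. It is at distance $3L/2$ from the sites of this component, and from those of its selectors that satisfy the clause.

All other distances in a light component are $2L$. Hubs and selectors hold no points. Distances within a light component lie in $[L,2L]$, and every component has diameter at most $2L$, so this is a metric.

Let $D=\sum_i(N-i)$ be the number of heavy sites. Put $K=\sum_i(i+2+b)$ and $k=D+K-N$. The light components hold $n_0\le2mK$ points. Note that $K\ge\max\{rb,4r\}$, and that $K/N$ is as small as we wish for large $c$.

**Near-optimal center sets.** For $F\subseteq X$, let
$$P(F)=\sum_{x\in S}d(x,F)^p+\lambda|F|.$$
We bound separately the share of $P(F)$ due to the points and centers in each star, block and clause location.

Consider a star with $t\ge3$ sites, of which $h$ are in $F$. Serving one site from the hub costs $\lambda(1-1/t)$, in both heavy and light stars. If the hub is in $F$, the star's share is
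$$(t-h)\lambda(1-1/t)+\lambda(h+1)=\lambda t+\lambda h/t.$$
If the hub is not in $F$, each site outside $F$ costs at least $\frac32\lambda(1-1/t)\ge\lambda$. If in addition $F$ contains no clause location, each such site costs at least $2\lambda(1-1/t)\ge4\lambda/3$. In all cases the share is at least $\lambda t$.

A block whose only center is a single selector has share $5\lambda/2$. Every other choice gives at least $3\lambda$. To see this, note that a pin outside $F$ costs $\lambda/2$ if $F$ contains a selector of its block, and at least $\lambda$ otherwise.

A clause location outside $F$ has share at least $(3L/2)^p$. One in $F$ has share $\lambda\ge(3L/2)^p+\lambda/2$.

Let $P_0$ be the sum of the lower bounds $\lambda t$, $5\lambda/2$ and $(3L/2)^p$ over all stars, blocks and clauses. Then $P(F)\ge P_0$ for every $F$. Moreover, $P(F)<P_0+\lambda/N$ forces the following.

1. No clause location is a center, and each block has exactly one center, which is a selector.
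2. Each star is either *split* (its centers are exactly its sites) or *merged* (its only center is its hub).
3. Light star $i$ is merged only if $\varphi_i$ is satisfiable.

For the last item, suppose that light star $i$ is merged and $\varphi_i$ is unsatisfiable. Then at least $\gamma q$ clause locations are at distance $2L$ from $F$. This adds at least $\gamma qL^p/2\ge\lambda/N$ to $P_0$.

Now let $\varphi_j$ be the only satisfiable formula. Splitting every star uses $D+K=k+N$ centers in all. Merging heavy star $i$ saves $N-i-1$ centers, and merging light star $j$ saves $j+1$. Two heavy stars save more than $N$. So a set $F$ satisfying 1–3 has exactly $k$ centers if and only if the merged stars are heavy star $j$ and light star $j$.

With the selectors of a satisfying assignment of $\varphi_j$, such a set has $P(F)=P_0$. Therefore
$$\mathrm{OPT}=P_0-\lambda k=\lambda N+\tfrac32\lambda rb+rq(3L/2)^p\le\lambda(N+3rb).$$
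*This value does not depend on $j$*, so we can give it to the algorithm. Take the clustering induced by this set as the target.

**The property holds.** Set
$$\alpha=\frac1{2N^2},\qquad\epsilon n=\left\lfloor\frac{\alpha\,\mathrm{OPT}}{2^p}\right\rfloor+n_0+1.$$
Then $\alpha\,\mathrm{OPT}<\lambda/N$. The center set $F$ of any $(1+\alpha)$-approximation therefore satisfies
$$P_0\le P(F)<P_0+\lambda/N-\lambda(k-|F|).$$
So $|F|=k$, heavy star $j$ is merged, and the other heavy stars are split. Each heavy point that is not assigned to its nearest center adds at least $2^p$ to the cost. Thus at most $\alpha\,\mathrm{OPT}/2^p$ heavy points and $n_0$ light points are misclassified, and Property 1 holds.

In setting (b), $\alpha$ and $k$ are constants, and $\epsilon=\Omega(1)$ because $n=O(\lambda)$. In both settings, $\lambda\ge mN^2$ and $n_0+1\le3mK$ give
$$2^p\epsilon n/\alpha\le\mathrm{OPT}+24mKN^2\le\lambda(N+27K).\tag{A.1}$$

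**Naming an unsatisfiable formula.** Run the algorithm and restrict its output to the $\lambda(D-r)$ heavy points. Define the partitions $\mathcal T_i$ on the heavy stars as in Section 5. Let $h_i$ be the number of disagreements with $\mathcal T_i$, divided by $\lambda N$. Each $h_i$ lies in $[0,r]$ and can be computed by bipartite matching.

Apply Lemma 10 with $W=\lambda$, and use $D/r\ge N-r$. For every possible output,
$$\frac1r\sum_ih_i\ \ge\ \frac{D/r+(1-2/r)(N-K)-r-1}N\ \ge\ 2-\frac2r-\frac{2K}N\ \ge\ 2-\frac{3\delta}{64}.$$
On the other hand, the target restricts to $\mathcal T_j$, and $C\alpha\le\delta/2$ for large $c$. So the assumed guarantee and (A.1) give
$$\mathbb E[h_j]\le\left(2-\frac\delta8\right)\left(1+\frac{27K}N\right)\le2-\frac{7\delta}{64}.$$
For a deterministic algorithm, an index maximizing $h_i$ is therefore different from $j$. For a randomized algorithm, first average each $h_i$ over independent runs. By Hoeffding's inequality, the same conclusion then fails with probability exponentially small in the number of runs.

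**Deciding SAT.** We may apply this procedure to any $r$ formulas. We stop the algorithm at its time bound, and name an arbitrary formula if its output is invalid. Discarding the named formula preserves the existence of a satisfiable one. We have just proved this when exactly one is satisfiable, and it is automatic when at least two are.

Given a formula $\varphi$, maintain a list of restrictions of it, starting with $\varphi$ itself. For each variable in turn, replace every formula on the list by its two restrictions (adding a unit clause to each). Then, while the list has at least $r$ formulas, apply the procedure to $r$ of them and discard the one it names.

At the end, check the fewer than $r$ complete assignments on the list. If $\varphi$ is satisfiable, one of them satisfies it, with high probability in the randomized case. If $\varphi$ is unsatisfiable, none does. Hence SAT is in RP, and it is in P if the algorithm is deterministic. ■
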